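\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}[section]
\newtheorem{asn}{Assumption}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof and a Correction of the Identification Theorem for Linear Errors-in-Variables Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Ben-Moshe (2021) on when the coefficients of a linear regression are identified if every variable is mismeasured. The theorem consists of two equivalences, one for mutually independent errors and one for jointly normal errors. First, we prove three of its four implications in full generality from one short, reversible calculation. Second, we show by example that the fourth is false: with independent errors, the stated conditions do not imply nonidentification. The same calculation supplies the missing condition and gives the exact identified set in that case.
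\end{abstract}

\section{Introduction}\label{se:intro}

When regressors are observed with error, different coefficient vectors can generate the same distribution of the data. A researcher who has neither instruments nor repeated measurements needs to know exactly when this happens.

For one regressor and independent errors, the answer is due to Reiers\o l (1950). Identification fails precisely when the regressor is normal and at least one error has a normal summand. For several regressors, Willassen (1979) and Kapteyn and Wansbeek (1983) obtain identification by excluding normal linear combinations of the regressors. Bekker (1986), working with normal errors, shows that such a combination matters only if it is independent of a complementary set of combinations.

The most general statement, and the work closest to ours, is Theorem 2.1 of Ben-Moshe (2021).\footnote{All references to that paper are to arXiv:1404.1473, in the version dated March 2020.} In terms of Assumption \ref{as:eiv} below, it makes two claims.
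\begin{enumerate}[(i)]
\item With mutually independent errors that have an exponential moment, identification fails if and only if Assumptions \ref{as:eiv}(i)--(v) hold.
\item With jointly normal errors, identification fails if and only if Assumptions \ref{as:eiv}(i)--(iii) hold.
\end{enumerate}

Our first contribution is a short proof of claim (ii) and of the ``only if'' half of claim (i). The original argument treats the four implications separately. For each error model it appeals to Marcinkiewicz's theorem, solves a linear system for the variances to be transferred, and checks a candidate model by expanding its characteristic function. It also relies on Khatri and Rao (1972) to avoid moment conditions. We replace all of this by one lemma that covers both error models and both directions. The regressors need no moments, and the only result we quote is the standard link between exponential moments and analytic characteristic functions.

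Our second contribution concerns the ``if'' half of claim (i), which we do not prove as stated because it is false. The original construction removes independent normal summands from the regressors, and Assumption \ref{as:eiv} does not guarantee that they are there. We give an identified model with two regressors that satisfies every hypothesis of the claim, and we prove a corrected equivalence.

Several ingredients are borrowed. The change of variables in Section \ref{ap:equiv}, the choice of $B$ in Section \ref{ap:shift}, and the formulas for the transferred variances are in Ben-Moshe (2021). Removing a term from a functional equation by differencing in a direction along which it is constant is the method of Darmois and Skitovich; see Kagan, Linnik, and Rao (1973, Chapters 3 and 10) and the recent account of Forr\'e (2026). The saving comes from using that method to remove both regressor terms at once, and then arranging every later step as an equivalence.

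Section \ref{se:id} states the model and the theorem, Section \ref{se:ex} gives the counterexample, and Section \ref{se:con} concludes. Proofs are collected in the appendix.

\textbf{Notation.} Vectors are columns, a prime denotes transposition, and $(u,t)\in\R^{p+1}$ stacks $u\in\R^p$ and $t\in\R$. We use the following classical fact (Lukacs, 1970, Sections 7.1--7.2).
\begin{enumerate}
\item[(A)] For a random variable $V$ with characteristic function $\psi$, these are equivalent: $E[e^{\lambda|V|}]<\infty$ for some $\lambda>0$; $\psi$ is real analytic near $0$; $\psi$ is real analytic on $\R$.
\end{enumerate}

\section{Identification}\label{se:id}

We observe the distribution of $(X,Y)$, where
\begin{equation}\label{eq:main}
X=X^*+\eta,\qquad Y=\beta'X^*+\eps,
\end{equation}
and $X^*$ takes values in $\R^p$. As in Ben-Moshe (2021), every entry of $\beta$ is nonzero and $X^*$ is \emph{noncollinear}, meaning that $b'X^*$ is degenerate only for $b=0$. Write $U=(\eta,\eps)$, and let $f$, $h$, and $h_k$ be the characteristic functions of $X^*$, $U$, and $U_k$.

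\begin{asn}\label{as:dep}
The vector $U$ is independent of $X^*$, and one of the following holds:
\begin{enumerate}[(i)]
\item the $p+1$ entries of $U$ are mutually independent;
\item $U$ is normal with a positive definite covariance matrix $\Sigma$.
\end{enumerate}
\end{asn}

In case (i) we also use the moment condition
\begin{equation}\label{eq:mom}
E[e^{\lambda|U_k|}]<\infty\quad\text{for some $\lambda>0$ and all $k=1,\ldots,p+1$.}
\end{equation}
The locations of the errors are unrestricted, which amounts to allowing intercepts.\footnote{Ben-Moshe (2021) normalizes all means to zero. Under that normalization $\mu=0$ and $m=0$ below, and nothing else changes.}

A \emph{structure} is a triple $(\beta,f,h)$ with nonzero coefficients and noncollinear regressors that satisfies the part of Assumption \ref{as:dep} under consideration. Two structures are \emph{equivalent} if they give $(X,Y)$ the same distribution, that is, if
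\begin{equation}\label{eq:obs}
f(r+\beta t)\,h(s)=\tilde f(r+\tilde\beta t)\,\tilde h(s)\qquad\text{for all } s=(r,t)\in\R^{p+1}.
\end{equation}
The \emph{identified set} consists of the coefficient vectors of all structures equivalent to the true one, and $\beta$ is \emph{identified} if this set is $\{\beta\}$. We impose \eqref{eq:mom} only on the true structure. By (A) and Lemma \ref{lma:equiv}, imposing it on the alternatives too would make no difference.

\begin{dfn}
A random vector is divisible by a distribution $P$ if its law is the convolution of $P$ with some probability distribution.
\end{dfn}

The conditions proposed by Ben-Moshe (2021) are the following.

\begin{asn}\label{as:eiv}
For some $b\in\R^p$ and some $p\times(p-1)$ matrix $B$:
\begin{enumerate}[(i)]
\item $b'X^*$ is normal with positive variance;
\item $B'X^*$ is independent of $b'X^*$;
\item the matrix $(b,B)$ is invertible;
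\item $\eps$ is divisible by a nondegenerate normal law whenever $\cov(\beta'X^*,b'X^*)<0$;
\item each $\eta_k$ is divisible by a nondegenerate normal law whenever $\cov(X_k^*,b'X^*)/(b_k-\beta_k)<0$.
\end{enumerate}
\end{asn}

Call $b$ a \emph{normal direction} if (i)--(iii) hold for some $B$. Inverting $(b,B)'$ then gives
\begin{equation}\label{eq:split}
X^*=cZ+W,\qquad Z=b'X^*,\qquad b'c=1,\qquad b'W=0,
\end{equation}
where $c\in\R^p$ and $W$ is a linear function of $B'X^*$, hence independent of $Z$. Put $d(b)=\var(Z)\,c$. This equals $\cov(X^*,b'X^*)$ when that covariance exists and serves as its definition otherwise. With $d=d(b)$, the quantities in (v) and (iv) are
\begin{equation}\label{eq:omega}
\omega_k=\frac{d_k}{b_k-\beta_k}\quad(k\le p),\qquad \omega_{p+1}=\beta'd.
\end{equation}
If $b$ is a normal direction and $\delta\ne0$, then so is $\delta b$, and $d(\delta b)=\delta\,d(b)$.

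The first lemma expresses (i)--(iii) as a single identity.

\begin{lma}\label{lma:shift}
A vector $b\neq0$ is a normal direction if and only if there are $\mu,v\in\R$ and $d\in\R^p$ such that
\begin{equation}\label{eq:shift}
f(u+bt)=f(u)\exp\left(i\mu t-t\,u'd-\tfrac12vt^2\right)\qquad\text{for all } u\in\R^p,\ t\in\R.
\end{equation}
The constants are then $\mu=E[b'X^*]$, $d=d(b)$, and $v=b'd$. In particular, $d(b)$ does not depend on $B$.
\end{lma}

The second lemma describes every equivalent structure with different coefficients. For $m\in\R^{p+1}$ and a real symmetric matrix $\Omega$, not necessarily semidefinite, write
\begin{equation}\label{eq:q}
q(s)=im's-\tfrac12s'\Omega s.
\end{equation}

\begin{lma}\label{lma:equiv}
Let either Assumption \ref{as:dep}(i) and \eqref{eq:mom} hold, or Assumption \ref{as:dep}(ii) hold. Let $(\tilde\beta,\tilde f,\tilde h)$ be a structure with $b=\beta-\tilde\beta\ne0$, and put $a=(-\tilde\beta,1)$. This structure is equivalent to $(\beta,f,h)$ if and only if $b$ is a normal direction and, for some $q$ of the form \eqref{eq:q},
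\begin{gather}
\tilde h(s)=h(s)e^{q(s)},\qquad \tilde f(u)=f(u)e^{-q(u,0)},\label{eq:transfer}\\
m'a=E[b'X^*],\qquad \Omega a=(d,\beta'd),\quad\text{where } d=d(b).\label{eq:linear}
\end{gather}
Under Assumption \ref{as:dep}(i), $\Omega$ is diagonal.
\end{lma}

The only diagonal solution of $\Omega a=(d,\beta'd)$ is $\diag(\omega_1,\ldots,\omega_{p+1})$. With independent errors, then, $b$ dictates how much variance each error gains and each regressor loses. The next assumption, which is not in Ben-Moshe (2021), says that this transfer can be carried out.

\begin{asn}\label{as:feas}
The normal direction $b$ has $b_k\neq\beta_k$ for all $k$, and:
\begin{enumerate}[(i)]
\item $U_k$ is divisible by $N(0,-\omega_k)$ for each $k\le p+1$ with $\omega_k<0$;
\item $f(u)\exp\left(\frac12\sum_{k\le p}\omega_ku_k^2\right)$ is the characteristic function of a noncollinear vector.
\end{enumerate}
\end{asn}

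Part (i) is Assumptions \ref{as:eiv}(iv)--(v) with the variances specified. Part (ii) is the matching requirement on the regressors, and it holds automatically if $\omega_1,\ldots,\omega_p\le0$.

\begin{thm}\label{th:main}
Consider model \eqref{eq:main}.
\begin{enumerate}[(i)]
\item Under Assumption \ref{as:dep}(i) and \eqref{eq:mom}, identification of $\beta$ fails if and only if some $b$ satisfies Assumptions \ref{as:eiv}(i)--(v) and Assumption \ref{as:feas}. The identified set consists of $\beta$ and the vectors $\beta-b$ for all such $b$.
\item Under Assumption \ref{as:dep}(ii), identification of $\beta$ fails if and only if Assumptions \ref{as:eiv}(i)--(iii) hold.
\end{enumerate}
\end{thm}

The idea of the proof is as follows. After taking logarithms in \eqref{eq:obs}, two directional derivatives remove $f$ and $\tilde f$ and show that $\tilde h=he^q$. Cancelling $h$ turns \eqref{eq:obs} into \eqref{eq:shift}, and this step can be reversed. It remains to choose $\Omega$ in \eqref{eq:linear}. Independent errors leave no choice. Normal errors may be correlated, so we can choose an $\Omega$ that leaves the regressors untouched. That choice also avoids the unjustified removal of normal summands, which the original proof uses for normal errors as well. It is not available in Bekker (1986), where $\eta$ and $\eps$ must be independent.

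Assumption \ref{as:eiv} with a small $b$ does imply nonidentification when the regressors have a normal summand of full rank. This includes jointly normal regressors, and hence the case $p=1$.

\begin{cor}\label{co:full}
In the setting of Theorem \ref{th:main}(i), let $X^*$ be divisible by $N(0,\kappa I_p)$ for some $\kappa>0$. Let $b$ satisfy Assumptions \ref{as:eiv}(i)--(v), with $\beta_k(\beta_k-b_k)>0$ for all $k$. Then $\beta-\delta b$ is in the identified set for all sufficiently small $\delta>0$.
\end{cor}

\section{A counterexample}\label{se:ex}

Assumption \ref{as:feas} cannot be dropped from Theorem \ref{th:main}(i), even if Assumption \ref{as:eiv} is required to hold for arbitrarily small $b$.

\begin{prp}\label{pr:ex}
Let $Z_1,Z_2,\eps$ be standard normal, let $R,\eta_1,\eta_2$ be uniform on $\{-1,1\}$, and let all six be independent. Put
\[
\beta=(1,1),\qquad X^*=(Z_1+V,\ Z_1-V),
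\]
where $V=R$ or $V=(R+Z_2)/\sqrt2$. In both cases Assumption \ref{as:dep}(i) and \eqref{eq:mom} hold, and $b=(\tau,\tau)$ satisfies Assumptions \ref{as:eiv}(i)--(v) for every $\tau<0$. In the first case $\beta$ is identified. In the second case it is not.
\end{prp}

The first case contradicts the ``if'' half of Theorem 2.1(i) of Ben-Moshe (2021). The construction there would take independent normal summands out of $X_1^*$ and $X_2^*$, which is impossible because $X_1^*-X_2^*=2R$ is bounded. The two cases have the same coefficients, errors, covariances, and normal directions. Hence no criterion stated in terms of these objects alone can characterize identification.

\section{Conclusion}\label{se:con}

In both error models, the error characteristic functions of equivalent structures differ by the exponential of a quadratic, and the identification conditions follow by cancellation. For jointly normal errors this proves the criterion of Ben-Moshe (2021) as stated. For independent errors it shows that the criterion is necessary for nonidentification, and that it becomes sufficient once the transfer of variance is required to be feasible for both the errors and the regressors.

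\section*{References}

Bekker, P. A. (1986). Comment on identification in the linear errors in variables model. \emph{Econometrica} 54, 215--217.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. \emph{Econometric Theory} 37, 633--663. arXiv:1404.1473.

Forr\'e, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Kapteyn, A. and T. Wansbeek (1983). Identification in the linear errors in variables model. \emph{Econometrica} 51, 1847--1849.

Khatri, C. G. and C. R. Rao (1972). Functional equations and characterization of probability laws through linear functions of random variables. \emph{Journal of Multivariate Analysis} 2, 162--173.

Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.

Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

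Willassen, Y. (1979). Extension of some results by Reiers\o l to multivariate models. \emph{Scandinavian Journal of Statistics} 6, 89--91.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lma:shift}}\label{ap:shift}

Let $b$ be a normal direction, with $Z=b'X^*\sim N(\mu,v)$. By \eqref{eq:split},
\[
f(u)=E[e^{iu'W}]\exp\left(i\mu\,u'c-\tfrac12v(u'c)^2\right).
\]
Replacing $u$ by $u+bt$ leaves $u'W$ unchanged and adds $t$ to $u'c$. This gives \eqref{eq:shift} with $d=vc=d(b)$ and $b'd=v$. The constants in \eqref{eq:shift} are unique because $f$ has no zeros near the origin.

Conversely, assume \eqref{eq:shift}. Taking $u=0$ shows that $b'X^*\sim N(\mu,v)$, and $v>0$ by noncollinearity. Thus
\[
f(u+bt)=f(u)f(bt)\qquad\text{whenever } u'd=0.
\]
If $b'd=0$, this would make $b'X^*$ independent of itself and so degenerate. Hence $b'd\ne0$. Let the columns of $B$ be a basis of $\{u:u'd=0\}$. Then $(b,B)$ is invertible, and the last display says that $B'X^*$ is independent of $b'X^*$. \qed

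\subsection{Proof of Lemma \ref{lma:equiv}}\label{ap:equiv}

\textbf{Step 1: equivalence implies $\tilde h=he^q$.} For normal errors this is immediate, with $\Omega=\tilde\Sigma-\Sigma$. For independent errors, take principal logarithms in \eqref{eq:obs} on a small open cube around the origin, where every factor is close to $1$. With $g_k=\ln\tilde h_k-\ln h_k$ and $s=(r,t)$,
\[
\ln f(r+\beta t)-\ln\tilde f(r+\tilde\beta t)=\sum_{k=1}^{p+1}g_k(s_k).
\]
The first term on the left is constant in the direction $(-\beta,1)$, and the second in the direction $(-\tilde\beta,1)$. Differentiate once in each direction, in the sense of generalized functions, so that only continuity is needed:
\[
0=\sum_{k=1}^p\beta_k\tilde\beta_k\,g_k''(s_k)+g_{p+1}''(s_{p+1}).
\]
All coefficients are nonzero, so differentiating in $s_k$ gives $g_k'''=0$. Since $g_k(0)=0$ and $g_k(-x)=\overline{g_k(x)}$, there are real $m_k$ and $\Omega_{kk}$ such that
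\[
\tilde h_k(x)=h_k(x)\exp\left(im_kx-\tfrac12\Omega_{kk}x^2\right)
\]
near $0$. The right side is analytic on $\R$ by \eqref{eq:mom} and (A). The left side is therefore analytic near $0$, and hence on $\R$ by (A). So the two sides agree everywhere, and $\tilde h=he^q$ with $\Omega$ diagonal.

\textbf{Step 2: cancellation.} In both directions of the lemma we may now assume $\tilde h=he^q$. The function $h$ is nonzero on a dense set, because it is either a normal characteristic function or a product of analytic functions $h_k$ with isolated zeros. By continuity we may cancel it from \eqref{eq:obs}. In the coordinates $s=(u,0)+ta$, equation \eqref{eq:obs} is thus equivalent to
\[
f(u+bt)=\tilde f(u)\,e^{q((u,0)+ta)}\qquad\text{for all } u,t.
\]
The case $t=0$ says that $\tilde f(u)=f(u)e^{-q(u,0)}$. Given this, the equation reads
\[
f(u+bt)=f(u)\exp\left(it\,m'a-t\,(u,0)'\Omega a-\tfrac12t^2\,a'\Omega a\right).
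\]
By Lemma \ref{lma:shift}, it holds if and only if $b$ is a normal direction, $m'a=E[b'X^*]$, the first $p$ entries of $\Omega a$ are $d=d(b)$, and $a'\Omega a=b'd$. Writing $\Omega a=(d,y)$, the last condition is $y-\tilde\beta'd=b'd$, that is, $y=\beta'd$. \qed

\subsection{Proof of Theorem \ref{th:main}}

\begin{enumerate}[(i)]
\item Assumption \ref{as:feas}(i) says exactly that $h_k(x)e^{-\omega_kx^2/2}$ is a characteristic function for every $k\le p+1$, since this is automatic when $\omega_k\ge0$.

\textbf{Only if:} Let an equivalent structure have coefficients $\tilde\beta=\beta-b\ne\beta$. By Lemma \ref{lma:equiv}, $b$ is a normal direction and $\Omega$ is diagonal. Since $a_k=b_k-\beta_k\neq0$ for $k\le p$, equation \eqref{eq:linear} gives $\Omega=\diag(\omega_1,\ldots,\omega_{p+1})$. By \eqref{eq:transfer}, the functions
\begin{equation}\label{eq:new}
f(u)\exp\Big(\tfrac12\sum_{k\le p}\omega_ku_k^2\Big)\qquad\text{and}\qquad h_k(x)e^{-\omega_kx^2/2}
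\end{equation}
are the characteristic functions of translates of $\tilde X^*$ and $\tilde U_k$. This is Assumption \ref{as:feas}, which implies Assumptions \ref{as:eiv}(iv)--(v).

\textbf{If:} Put $\tilde\beta=\beta-b$. Take independent $\tilde X^*,\tilde U_1,\ldots,\tilde U_{p+1}$ with the characteristic functions \eqref{eq:new}, and add the constant $E[b'X^*]$ to $\tilde U_{p+1}$. This structure satisfies \eqref{eq:transfer} and \eqref{eq:linear} with $\Omega=\diag(\omega_1,\ldots,\omega_{p+1})$ and $m=(0,E[b'X^*])$. By Lemma \ref{lma:equiv} it is equivalent to the true one.

\item \textbf{Only if:} This is part of Lemma \ref{lma:equiv}.

\textbf{If:} Let $b$ be a normal direction and $d=d(b)$. Put
\[
\tilde\beta=\beta-b,\qquad m=(0,E[b'X^*]),\qquad
\Omega=\begin{pmatrix}0&d\\ d'&(\beta+\tilde\beta)'d\end{pmatrix}.
\]
Then \eqref{eq:linear} holds and $q(u,0)=0$. After replacing $b$ by $\delta b$ for a small $\delta>0$, the entries of $\tilde\beta$ are nonzero and $\Sigma+\Omega$ is positive definite. So $(\tilde\beta,f,he^q)$ is a structure, and by Lemma \ref{lma:equiv} it is equivalent to the true one. \qed
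\end{enumerate}

\subsection{Proof of Corollary \ref{co:full}}

Replace $b$ by $\delta b$ with $0<\delta\le1$. Since $\beta_k-\delta b_k$ has the sign of $\beta_k$, each $\omega_k$ in \eqref{eq:omega} keeps its sign, and it tends to $0$ with $\delta$. Assumptions \ref{as:eiv}(iv)--(v) therefore give Assumption \ref{as:feas}(i) for small $\delta$. The function in Assumption \ref{as:feas}(ii) results from replacing the summand $N(0,\kappa I_p)$ of $X^*$ by $N(0,\diag(\kappa-\omega_1,\ldots,\kappa-\omega_p))$. For small $\delta$ this covariance matrix is positive definite, so that assumption holds too. Now apply Theorem \ref{th:main}(i). \qed

\subsection{Proof of Proposition \ref{pr:ex}}

The errors are independent, and each is bounded or normal, so \eqref{eq:mom} holds. In both cases $X^*$ has covariance matrix $2I_2$, and
\[
b'X^*=(b_1+b_2)Z_1+(b_1-b_2)V.
\]
The characteristic function of $V$ has real zeros, so $b'X^*$ is normal only if $b_1=b_2$. The normal directions are therefore exactly $b=(\tau,\tau)$ with $\tau\ne0$, for which $B=(1,-1)$ works. For $\tau\neq1$,
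\[
d=(2\tau,2\tau),\qquad \omega_1=\omega_2=\frac{2\tau}{\tau-1}\neq0,\qquad \omega_3=4\tau.
\]
If $\tau<0$, only $\omega_3$ is negative. As $\eps$ is normal, Assumptions \ref{as:eiv}(i)--(v) hold.

Let $V=R$ and $\tau\notin\{0,1\}$. If $\omega_1<0$, then $h_1(x)e^{-\omega_1x^2/2}=\cos(x)\,e^{|\omega_1|x^2/2}$ is unbounded. If $\omega_1>0$, the first function in \eqref{eq:new} equals $\cos(2x)\,e^{\omega_1x^2}$ at $u=(x,-x)$ and is unbounded. Characteristic functions are bounded, so no $b$ satisfies Assumption \ref{as:feas}. By Theorem \ref{th:main}(i), $\beta$ is identified.\footnote{Allowing alternatives with a zero coefficient would not change this. Suppose $\tilde\beta_1=0$, and differentiate the log characteristic function of $(X,Y)$ in $s_1$ and in the direction $(0,-\tilde\beta_2,1)$. The alternative structure gives $0$ near the origin, whereas the true value at the origin is $-\cov(X_1,Y-\tilde\beta_2X_2)=-2$. The case $\tilde\beta_2=0$ is symmetric.}

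Let $V=(R+Z_2)/\sqrt2$. Then $X^*$ has the independent normal summand $(Z_1+Z_2/\sqrt2,\ Z_1-Z_2/\sqrt2)$, whose covariance matrix has eigenvalues $2$ and $1$. Corollary \ref{co:full} applies with $\kappa=1$ and any $\tau<0$, so $\beta$ is not identified. \qed

\end{document}
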